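# SGD Selects Datapoints in Linear Autoencoders of Every Width: Sharp Step Size and Exact Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constant step size mini-batch SGD on a weight-tied linear autoencoder with $k$ neurons and $m$ orthonormal training points. Ghosh, Frei, Ha and Yu proved that for $k=1$ and step size $\eta\le 1/5$, the neuron converges to a training point, up to sign. We extend this to every width $k$ and every $\eta<1/2$. For any batch size $b<m$ and almost every initialization in a fixed operator norm ball, the weights converge almost surely to a global minimum that reconstructs $\min(k,m)$ training points exactly and sends the others to zero. The constant $1/2$ cannot be increased. The codes of the discarded points decay with exact exponent $\frac{b(m-b)}{m(m-1)}\log(1-\eta^2)$. We also prove convergence for orthogonal data of arbitrary lengths and determine which subsets can then be selected.

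## 1 Introduction

When a training loss has many global minima, the optimizer decides which one is learned. Ghosh, Frei, Ha and Yu [1] gave an example in which the role of the batch size in this decision can be established for unmodified SGD. For a single-neuron autoencoder on orthonormal data, full-batch gradient descent (GD) converges to a dense mixture of the training points. SGD with any smaller batch and step size $\eta\le1/5$ converges to a single training point, up to sign. They left the case of several neurons open.

*Does mini-batch noise still select individual datapoints when many neurons interact, and for which step sizes?*

We answer this question for the linear activation. Our contributions are as follows.

1. **Every width.** With $k$ neurons and $m$ datapoints, SGD converges almost surely. From almost every allowed initialization, the limit reconstructs exactly $\min(k,m)$ datapoints and annihilates the rest.
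2. **Sharp step size.** This holds for all $\eta<1/2$, whatever the width, dimension and batch size $b<m$. The convergence theorem fails for every $\eta>1/2$.
3. **Exact rate.** We compute the exponential rate at which the other datapoints are forgotten. Items 2 and 3 are new even for one neuron.
4. **Unequal lengths.** For general orthogonal data we prove convergence and give an explicit criterion for the selected subset.

The proof in [1] uses the fact that each coordinate of a single neuron is multiplied by a positive scalar at every step. This reduces convergence to the transience of one log-ratio. With several neurons the multipliers are non-commuting matrices, and coordinates can change sign.

We work instead with the set of limit points of the trajectory. Two matrix inequalities show that this set is compact and consists of matrices of one rank. Randomness makes it invariant under every possible mini-batch update. An extremal argument then shows that it contains a coordinate projection, and a local supermartingale shows that it contains nothing else.

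Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the theorems and outlines their proofs, and Section 5 gives a consequence for ReLU. Section 6 lists what remains open. Complete proofs are in the appendices.

## 2 Related Work

**Linear autoencoders.** The closest result is the SGD theorem of [1] (Theorem 2 of the arXiv version), and we know of no later strengthening. The minima of linear autoencoders are described by PCA [2]. Convergence for linear networks has been studied under gradient flow [3] and SGD [4]. Pashakhanloo and Zavatone-Veth [5] analyze an SGD-induced drift of scale in untied autoencoders with a spectral gap. For orthonormal data there is no gap within the data span, and the issue is which subspace is chosen.

**Attraction to symmetric solutions.** Chen et al. [6] and Ziyin et al. [7] showed that gradient noise can make invariant sets and saddle points locally attracting. Chemnitz and Engel [8] characterized the regular interpolating minima that SGD can reach by the sign of a Lyapunov exponent. The same local mechanism operates here. Our contribution is global almost sure convergence, together with the identification of the limits.

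**Random dynamical systems.** Several of our tools adapt known ideas. Small powers of the distance are classical Lyapunov functions [9]. Combining accessibility with local attraction is familiar from stochastic population models [10], where our exponents $\lambda_{ij}$ would be called invasion rates. Avoiding unstable points by pulling back a null set follows Lee et al. [11]; see [12] for a randomized version. We prove the local statement we need directly.

## 3 Setting

The network has weights $W\in\mathbb R^{n\times k}$, output $f(x;W)=WW^\top x$, and pointwise loss $\ell(W;x)=\frac12\|x-f(x;W)\|^2$. The data are $x_i=\sqrt{s_i}\,a_i$ for $i\in[m]$, where $s_i>0$ and the $a_i$ are orthonormal. After a rotation, the $a_i$ are standard basis vectors. As in [1], SGD is the iteration

$$W_{t+1}=W_t-\eta\sum_{i\in\mathcal B_t}\nabla_W\ell(W_t;x_i),$$

where the $\mathcal B_t$ are independent uniform subsets of $[m]$ of size $b$, with $1\le b<m$.

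Put $P_t=W_tW_t^\top$ and $D_t=\eta\sum_{i\in\mathcal B_t}x_ix_i^\top$. We write $D=\operatorname{diag}(d_1,\dots,d_n)$ for a value of $D_t$, and define

$$M_D(P)=I+2D-PD-DP,\qquad F_D(P)=M_D(P)\,P\,M_D(P).$$

Computing the gradient gives $W_{t+1}=M_{D_t}(P_t)W_t$, and hence $P_{t+1}=F_{D_t}(P_t)$. Equivalently, the $j$th row of $W$ is updated by

$$w_j\mapsto w_j\big(I+d_j(2I-W^\top W)-W^\top DW\big).\tag{1}$$

For matrices, $\|\cdot\|$ is the operator norm. We write $\Pi_S$ for the projection onto $\operatorname{span}(a_i:i\in S)$, and set

$$q=\frac{b(m-b)}{m(m-1)},\qquad q'=\frac{b(b-1)}{m(m-1)}.$$

We say that SGD **selects** $S\subseteq[m]$ if $W_t$ converges to some $W_\infty$ with

$$f(x_i;W_\infty)=x_i\quad(i\in S),\qquad f(x_j;W_\infty)=0\quad(j\in[m]\setminus S).$$

This forces $|S|\le k$. If $|S|=k$, it says exactly that $W_\infty W_\infty^\top=\Pi_S$.

## 4 Theoretical Results for Linear Activation

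We state the three theorems first and then describe the ingredients of their proofs.

**Theorem 1 (SGD).** *Let the data be orthonormal, $k\ge1$, $0<\eta<1/2$ and $\|W_0\|^2\le4/3$.*

*(a) Almost surely, SGD selects some random set $S$.*

*(b) For Lebesgue almost every $W_0$, almost surely $|S|=\min(k,m)$. If $m=n$, then $|S|=\operatorname{rank}W_0$ for every $W_0$. If $k=1$, then for every $W_0$ with $\Pi_{[m]}W_0\neq0$ the limit is $\operatorname{sign}\langle W_0,a_i\rangle\,a_i$, where $S=\{i\}$.*

*(c) Almost surely on the event $|S|=k$, the convergence is geometric, and every $j\in[m]\setminus S$ with $W_0^\top a_j\ne0$ satisfies*

$$\lim_{t\to\infty}\frac1t\log\|W_t^\top a_j\|=\frac{b(m-b)}{m(m-1)}\log(1-\eta^2).$$

The theorem of [1] is the convergence statement for $k=1$, $\eta\le1/5$ and $\|W_0\|<1$. A limit with $|S|=\min(k,m)$ is a global minimum, since $\|(I-P)\Pi_{[m]}\|_F^2\ge\max(m-k,0)$ whenever $\operatorname{rank}P\le k$.

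The contrast with GD persists for all $k<m$. With the full batch, (1) multiplies the first $m$ rows by the same matrix. The column space of $\Pi_{[m]}W_t$ therefore stays inside its initial value, which for almost every $W_0$ contains no datapoint. So no limit of GD reconstructs even one datapoint.

The next theorem shows that the step size bound is optimal.

**Theorem 2 (Step size threshold).** *Let the data be orthonormal and $\eta>1/2$.*

*(a) For every $k$ there is a $W_0$ with $\|W_0\|<1$ from which $W_t$ almost surely fails to converge.*

*(b) Let $k\le m$, and exclude at most three values of $\eta$. Then for almost every $W_0\in\mathbb R^{n\times k}$, almost surely SGD selects no set of size $k$.*

For general lengths, the relevant quantities are, for $i\neq j$,

$$\lambda_{ij}:=\mathbb E\log(1+d_j-d_i)=q\log\big[(1-\eta s_i)(1+\eta s_j)\big]+q'\log\big[1+\eta(s_j-s_i)\big].$$

Each is strictly concave in $\eta$ and vanishes at $\eta=0$, so it has at most one positive zero.

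**Theorem 3 (Unequal lengths).** *Let $0<\eta\max_is_i<1/3$; if $b=1$, the bound $1/3$ may be replaced by $1/2$. Assume that $\|W_0\|^2\le4/3$ and that no $\lambda_{ij}$ is zero. Then (a) and (b) of Theorem 1 hold. Moreover, for almost every $W_0$ the selected set almost surely satisfies*

$$\lambda_{ij}<0\quad\text{for all }i\in S,\ j\in[m]\setminus S.\tag{2}$$

*Conversely, a set $S$ of size $k$ satisfying (2) is selected with probability tending to one as $W_0W_0^\top\to\Pi_S$.*

For $b=1$, condition (2) reads $s_j-s_i<\eta s_is_j$. SGD can thus keep a shorter point and discard a longer one, although the result is not a global minimum.

### 4.1 Properties of Mini-batch Updates

Let $\mathcal P$ denote the symmetric matrices with $0\preceq P\preceq\frac43I$, in any dimension. Let $\mu_r(P)$ be the $r$th largest eigenvalue. The following deterministic bounds are proved in Appendix A.

**Proposition 4 (Spectral bounds).** *Let $P\in\mathcal P$ and $0\preceq D\preceq\frac12I$.*

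*(i) $F_D(P)\in\mathcal P$ and $M_D(P)\succeq(1-\frac23\|D\|)I$.*

*(ii) For every $r$, $\min\{\mu_r(F_D(P)),\frac13\}\ge\min\{\mu_r(P),\frac13\}$.*

### 4.2 SGD and Its Limit Set

Most of the argument uses only the following assumption, which holds in Theorems 1 and 3. The *support* of $D$ is $\{i:d_i>0\}$.

**Assumption 1.** We have $P_0\in\mathcal P$. The $D_t$ are i.i.d., and their set $\mathcal D$ of possible values is finite. Each $D\in\mathcal D$ is diagonal, with entries in $[0,1/2)$ and support in $[m]$. The supports cover $[m]$, and for any distinct $i,j\in[m]$ some support contains exactly one of them.

When we apply $F_D$ to a principal submatrix, we use the corresponding submatrix of $D$. Call a set $\Omega\subseteq\mathcal P$ of $m\times m$ matrices **admissible** if it is nonempty and compact, all its elements have the same rank, and $F_D(\Omega)\subseteq\Omega$ for all $D\in\mathcal D$. The next two results hold under Assumption 1 and are proved in Appendix B.

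**Proposition 5 (Limit set).** *Almost surely, the set of limit points of $(P_t)$ is $\{A\oplus R_\infty:A\in\Omega\}$ for some matrix $R_\infty$ and some admissible $\Omega$.*

**Proposition 6 (Rounding).** *Every admissible $\Omega$ contains some $\Pi_S$. If $A\in\Omega$ is block diagonal for a partition of $[m]$, then $S$ can be chosen with $|S\cap T|=\operatorname{rank}A_{TT}$ for every part $T$.*

### 4.3 Random Maps near Common Fixed Points

Consider a Euclidean space with an orthogonal decomposition $\mathbb V_0\oplus\bigoplus_{l\in\mathcal I_-\sqcup\mathcal I_+}\mathbb V_l$. Write $z^0,z^l$ for the components of $z$, and let $\mathcal C\subseteq\mathbb V_0$ be compact and convex. Let $z_{t+1}=g_t(z_t)$, where the $g_t$ are drawn i.i.d. from a finite set of polynomial maps. We assume:

**(A1)** Each map $g$ fixes every $c\in\mathcal C$. The derivative $g'(c)$ is affine in $c\in\mathcal C$, preserves each $\mathbb V_l$, and is the identity on $\mathbb V_0$.

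**(A2)** There are numbers $\xi_l=\xi_l(g)>0$ such that, for all $c\in\mathcal C$ and $v\in\mathbb V_l$:

- if $l\in\mathcal I_-$ (*stable*), then $|g'(c)v|\le\xi_l|v|$ and $\mathbb E\log\xi_l<0$;
- if $l\in\mathcal I_+$ (*unstable*), then $|g'(c)v|\ge\xi_l|v|$ and $\mathbb E\log\xi_l>0$.

By differentiating at $\alpha=0$, we can fix $\alpha\in(0,1/2]$ and $\kappa\in(0,1/2)$ such that

$$\mathbb E\xi_l^\alpha\le1-2\kappa,\qquad\mathbb E\xi_{l'}^{-\alpha}\le1-2\kappa,\qquad\mathbb E(\xi_l/\xi_{l'})^\alpha\le1\qquad(l\in\mathcal I_-,\ l'\in\mathcal I_+).\tag{3}$$

Define $V_\pm(z)=\sum_{l\in\mathcal I_\pm}|z^l|^\alpha$, $V=V_-+V_+$, and $V_\circ(z)=|z^0|^\alpha+V_-(z)$.

**Proposition 7 (Local behavior).**

*(i) Suppose $z_t^0\in\mathcal C$ for all $t$. Almost surely on the event $\liminf V(z_t)=0$, either $\sum_tV(z_t)<\infty$, or $(z_t)$ has limit points $y_1,y_2,\dots$ with $0<V(y_\nu)\to0$ and $V_+(y_\nu)\ge V(y_\nu)/3$.*

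*(ii) There is a Borel set $\mathcal G$ with two properties. First,*

$$V_+(z-\tilde z)\le4V_\circ(z-\tilde z)\qquad\text{for all }z,\tilde z\in\mathcal G.\tag{4}$$

*Second, from any starting point, almost surely: if $V(z_t)\to0$ and eventually $z_t^0\in\mathcal C$, then eventually $z_t\in\mathcal G$.*

The proof is in Appendix C.

### 4.4 SGD Proof Sketch

By Propositions 5 and 6, the trajectory returns arbitrarily close to some $\Pi_S\oplus R_\infty$. Near this point, the entry $P_{ij}$ with $i\in S$ and $j\in[m]\setminus S$ is multiplied to first order by $1+d_j-d_i$. For orthonormal data this factor has mean one and mean logarithm $q\log(1-\eta^2)<0$, so these entries are stable.

The only unstable directions raise the rank of the data block or couple it to the complement of the data span. Proposition 5 makes such directions negligible on the limit set, so Proposition 7(i) gives convergence. If a neuron is left unused, (4) confines the initialization to a null set. The details are in Appendix D.

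For unequal lengths, an exchange of $i$ for $j$ can also be unstable. Appendix E rules this out for the best coordinate projection in the limit set. Theorem 2 is proved in Appendix F.

## 5 Theoretical Results for ReLU Activation

The reduction of [1] transfers the larger step size range to a single ReLU neuron $f(x;w)=w\max(\langle w,x\rangle,0)$. As there, the derivative of the ReLU at zero is taken to be zero.

**Corollary 8 (SGD-ReLU).** *Let the data be orthonormal, $0<\eta<1/2$ and $\|w_0\|^2\le4/3$. Suppose that $S^+=\{i\in[m]:\langle w_0,a_i\rangle>0\}$ is nonempty. Then almost surely $w_t\to a_i$ for some $i\in S^+$.*

*Proof.* A ReLU step is the linear step on those points of the batch that are positively correlated with $w_t$. Signs never change by Lemma A.2, so the effective batch is $\mathcal B_t\cap S^+$. These batches satisfy Assumption 1 with $S^+$ in place of $[m]$, and $\lambda_{ij}=q\log(1-\eta^2)<0$ for distinct $i,j\in S^+$. Appendices D.1–D.3 use only these facts. ∎

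## 6 Conclusion

Mini-batch SGD selects individual orthonormal datapoints at every width, and it does so up to the step size at which the selected solutions lose stability. We have not settled the endpoint $\eta=1/2$, and we do not claim that the constant $1/3$ in Theorem 3 is optimal. Our rate is asymptotic and does not bound the length of the initial phase. Several ReLU neurons and non-orthogonal data remain open.

## Appendix A: General Properties of Mini-batch Updates

Write $M=M_D(P)$.

*Proof of Proposition 4(i).* Let $E=I-\frac34P$, so that $0\preceq E\preceq I$. Expanding both sides verifies

$$M=I+\tfrac83EDE-\tfrac23(I-2E)D(I-2E).$$

Since $\|I-2E\|\le1$, the lower bound on $M$ follows.

For the first claim it suffices to show $\|M(I-E)^{1/2}\|\le1$. Take vectors $x,y$, and put $z=(I-E)^{1/2}y$ and $v=x-z$. By polarization, $\pm\langle u,Du'\rangle\le\frac18\|u\pm u'\|^2$ for all $u,u'$. Hence

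$$\langle x,Mz\rangle\le\langle x,z\rangle+\tfrac13\|E(v+2z)\|^2+\tfrac1{12}\|v\|^2.$$

Work in an eigenbasis of $E$. In a coordinate with eigenvalue $e$, Cauchy–Schwarz gives

$$\tfrac13\big(ev+2e\sqrt{1-e}\,y\big)^2\le\big(\tfrac45e^2+\tfrac83e(1-e)\big)\big(\tfrac5{12}v^2+\tfrac12ey^2\big).$$

The first factor on the right is at most $20/21$, its value at $e=5/7$. Summing over coordinates,

$$\langle x,Mz\rangle\le\langle x,z\rangle+\tfrac12\|v\|^2+\tfrac12\langle y,Ey\rangle=\tfrac12\big(\|x\|^2+\|y\|^2\big).\qquad∎$$

*Proof of Proposition 4(ii).* We may assume $\mu_r(P)>0$. Take $0<\delta<\min\{\mu_r(P),1/3\}$, and put

$$X=P-\delta I,\qquad Y=M-I=2(1-\delta)D-XD-DX,\qquad Z=M-2\delta D.$$

Since $MPM-\delta I=MXM+\delta(2Y+Y^2)$, we have

$$\begin{aligned}MPM-\delta I-ZXZ&=\delta\big[2Y+Y^2+2DXM+2MXD-4\delta DXD\big]\\&=\delta\big[(Y+2DX)(Y+2DX)^\top+4(1-\delta)D-4DP(P-\delta I)D\big].\end{aligned}$$

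The right side is positive semidefinite, because $\delta\le1/3$ implies

$$DP(P-\delta I)D\preceq\tfrac43\big(\tfrac43-\delta\big)D^2\preceq\tfrac23\big(\tfrac43-\delta\big)D\preceq(1-\delta)D.$$

The symmetric matrix $Z$ is invertible, since $\|Z-I\|\le2\|D\|\,\|(1-\delta)I-P\|<1$. By Sylvester's law of inertia, $ZXZ$ has at least $r$ positive eigenvalues. Therefore $\mu_r(MPM)>\delta$. Letting $\delta$ increase to its upper limit finishes the proof. ∎

For $P$ and $D$ as in Proposition 4, the matrix in (1) satisfies

$$I+d_j(2I-W^\top W)-W^\top DW\succeq I-W^\top DW\succeq\tfrac13I.\tag{5}$$

**Lemma A.1 (Blocks).** *Let $P\in\mathcal P$, and let $0\preceq D\preceq\frac12I$ be diagonal with support in $T$. Write $P=\begin{pmatrix}A&C\\C^\top&R\end{pmatrix}$ in the blocks $T,T^c$. The diagonal blocks $A',R'$ of $F_D(P)$ satisfy*

$$R'\preceq R-C^\top DC,\qquad\|A'-F_D(A)\|\le3\|C\|^2.$$

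*Proof.* With $M_A=M_D(A)$ we have $M=\begin{pmatrix}M_A&-DC\\-C^\top D&I\end{pmatrix}$. Multiplying out gives

$$R'=R-C^\top(2D-DAD)C,$$

$$A'=F_D(A)-DCC^\top M_A-M_ACC^\top D+DCRC^\top D.$$

Now use $DAD\preceq\frac23D$, $\|M_A\|\le2$ and $\|R\|\le4/3$. ∎

**Lemma A.2 (One neuron).** *Let $k=1$ and $\|W_0\|^2\le4/3$, and let all $D_t$ be as in Lemma A.1. Then every coordinate keeps its sign. If $\Pi_TW_0\ne0$, then $\Pi_TW_t\not\to0$.*

*Proof.* The first claim follows from (1) and (5). In particular, $\Phi_t=\|\Pi_TW_t\|^2$ stays positive. Using $(1+x)^2\ge1+2x$ in (1), we get

$$\Phi_{t+1}\ge\Phi_t+2(W_t^\top D_tW_t)\big(2-\|W_t\|^2-\Phi_t\big).$$

Thus $\Phi_{t+1}\ge\Phi_t$ whenever $\Phi_t\le2/3$, which rules out $\Phi_t\to0$. ∎

## Appendix B: The Limit Set of Mini-batch SGD

*Proof of Proposition 5.* The trajectory stays in $\mathcal P$, so its limit set is nonempty and compact. Decompose $P_t$ as in Lemma A.1, with $T=[m]$. Then $R_t$ decreases to a limit $R_\infty$. Taking traces and expectations gives

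$$\mathbb E\sum_t\operatorname{tr}\big(C_t^\top(\mathbb ED)C_t\big)\le\operatorname{tr}R_0.$$

The matrix $\mathbb ED$ is positive definite on the data span, so $\sum_t\|C_t\|^2<\infty$ almost surely.

Fix $r$ and let $y_t=\min\{\mu_r(A_t),1/3\}$. Proposition 4(ii), Lemma A.1 and Weyl's inequality give $y_{t+1}\ge y_t-3\|C_t\|^2$. The bounded sequence $y_t$ therefore converges. As this holds for every $r$, all limit points of $A_t$ have the same rank.

For invariance, fix $D\in\mathcal D$ and a ball with rational center and radius. By the conditional Borel–Cantelli lemma, almost surely, if $P_t$ visits the ball infinitely often then infinitely many of these visits have $D_t=D$. There are only countably many such pairs. So almost surely, for every limit point $P$ and every $D$, some subsequence with $D_t=D$ converges to $P$. By continuity, $F_D(P)$ is a limit point. Finally, $F_D(A\oplus R_\infty)=F_D(A)\oplus R_\infty$. ∎

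*Proof of Proposition 6.* Since $D$ is diagonal, $F_D$ acts block by block on block diagonal matrices. It does not increase the rank of any block.

Let $B$ be the support of some $D\in\mathcal D$, and minimize $\operatorname{tr}A_{B^cB^c}$ over $A\in\Omega$. By invariance and Lemma A.1, a minimizer has $A_{BB^c}=0$. The elements of $\Omega$ with $A_{BB^c}=0$ therefore form an admissible subset. Repeat this inside the subset for each support in turn. The supports separate points, so we obtain an admissible set of diagonal matrices.

On this set, each diagonal entry $p$ is updated to $p'=p(1+2d(1-p))^2$. It is unchanged if $d=0$ or $p\in\{0,1\}$. We claim that otherwise

$$|p'^2-1|<|p^2-1|.$$

Indeed, $p'$ lies strictly between $p$ and $\bar p=p(2-p)^2$. With $x=p-1\in(-1,1/3]$, we have

$$p^2+\bar p^2-2=x^3(4-x-2x^2+x^3),$$

which has the sign of $x$. For $p>1$ this gives $2-p^2<\bar p^2<p'^2<p^2$. For $p<1$ all three inequalities reverse. The claim follows.

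Every index belongs to some support. So a minimizer of $\sum_i|A_{ii}^2-1|$ over the diagonal admissible set has all entries in $\{0,1\}$. This proves the first assertion.

For the second, take the elements of $\Omega$ that are block diagonal for the given partition and whose block ranks are at most those of $A$. They form an admissible set. Their block ranks equal those of $A$, because the total rank is constant. Apply the first assertion to this set. ∎

## Appendix C: Proof of Proposition 7

We repeatedly use the subadditivity of $x\mapsto x^\alpha$, which gives in particular $|z-z^0|^\alpha\le V(z)$. Let $\mathcal N_\epsilon=\{z:z^0\in\mathcal C,\ V(z)\le\epsilon\}$. By Taylor expansion at $z^0$, (3) and Jensen's inequality, there is a $K\ge1$ such that on $\mathcal N_1$ we have $V(g(z))\le KV(z)$ and

$$\begin{aligned}\mathbb EV_-(g(z))&\le(1-2\kappa)V_-(z)+KV(z)^2,\\ \mathbb EV_+(g(z))&\ge(1+2\kappa)V_+(z)-KV(z)^2.\end{aligned}\tag{6}$$

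Put $H=V_--V_+$ and $\epsilon_0=\kappa/(2K)$. Then $\mathbb EH(g(z))\le H(z)-\kappa V(z)$ on $\mathcal N_{\epsilon_0}$.

Start the chain in $\mathcal N_\epsilon$ with $\epsilon\le\epsilon_0$, and let $\tau$ be its exit time. The process $H(z_{t\wedge\tau})$ is a supermartingale bounded in absolute value by $K\epsilon$. Summing its drift gives

$$\mathbb E\sum_{t<\tau}V(z_t)\le2K\epsilon/\kappa.\tag{7}$$

**Proof of (i).** Apply (7) from each deterministic starting time. Almost surely, a trajectory that eventually stays in $\mathcal N_{\epsilon_0}$ has $\sum_tV(z_t)<\infty$. It remains to treat the event that $\liminf V(z_t)=0$ and $V(z_t)>\epsilon_0$ infinitely often.

Fix a rational $\epsilon\in(0,\epsilon_0]$. Consider the successive excursions that begin when $V\le\epsilon/4$ and end when next $V>\epsilon$. Apply optional stopping to the nonnegative supermartingale $H+K\epsilon$. Given the past, an excursion ends with $H\ge\epsilon/3$ with probability at most

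$$\frac{K+1/4}{K+1/3}<1.$$

On our event infinitely many excursions are completed, so almost surely infinitely many end with $H<\epsilon/3$. At those endpoints, $\epsilon<V\le K\epsilon$ and $V_+=(V-H)/2\ge V/3$. The endpoints lie in a compact set, so they have a limit point with $\epsilon\le V\le K\epsilon$ and $V_+\ge V/3$. Now let $\epsilon\to0$.

**Proof of (ii).** If $\mathcal I_+$ is empty, take $\mathcal G$ to be the whole space. Otherwise fix a small $\epsilon$. Let $\phi(z)$ be the probability that the chain started at $z$ lies in $\mathcal N_\epsilon$ at all times, and put $\mathcal G=\{\phi>3/4\}$. This set is Borel. On the event that $z_t\in\mathcal N_\epsilon$ for all $t\ge T$, Lévy's zero-one law gives $\phi(z_t)\to1$ almost surely. This proves the second property.

Suppose that $z,\tilde z\in\mathcal G$ violate (4). Run both chains with the same maps, and set

$$\Delta_t=z_t-\tilde z_t,\qquad\rho_t=\frac{V_\circ(\Delta_t)}{V_+(\Delta_t)},\qquad v_t=V(z_t)+V(\tilde z_t).$$

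Then $\rho_0<1/4$. Let $\sigma$ be the first time that $\rho_t>1$ or either chain leaves $\mathcal N_\epsilon$. The constants implicit in $O(\cdot)$ below do not depend on $\epsilon$, $z$, $\tilde z$ or $t$.

Let $t<\sigma$. Integrating $g_t'$ along the segment from $\tilde z_t$ to $z_t$ and using (A1), we obtain

$$\Delta_{t+1}=g_t'\big(\tfrac12(z_t^0+\tilde z_t^0)\big)\Delta_t+e_t,\qquad|e_t|^\alpha=O(v_t|\Delta_t|^\alpha)=O\big(v_tV_+(\Delta_t)\big).$$

Put $\pi_l=|\Delta_t^l|^\alpha/V_+(\Delta_t)$ and $\xi_0=1$. By (A2),

$$\frac{V_\circ(\Delta_{t+1})}{V_+(\Delta_t)}\le\sum_{l\in\mathcal I_-\cup\{0\}}\pi_l\xi_l^\alpha+O(v_t),\qquad\frac{V_+(\Delta_{t+1})}{V_+(\Delta_t)}\ge\sum_{l\in\mathcal I_+}\pi_l\xi_l^\alpha-O(v_t).$$

The weights in the last sum add up to one, and the $\xi_l$ are bounded away from zero. For small $\epsilon$, convexity of $1/x$ therefore gives

$$\frac{V_+(\Delta_t)}{V_+(\Delta_{t+1})}\le\sum_{l\in\mathcal I_+}\pi_l\xi_l^{-\alpha}+O(v_t).$$

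Let $\mathbb E_t$ denote expectation given $g_0,\dots,g_{t-1}$. By (3), for small $\epsilon$ and on $\{t<\sigma\}$,

$$\mathbb E_t\frac1{V_+(\Delta_{t+1})}\le\frac{1-\kappa}{V_+(\Delta_t)},\qquad\mathbb E_t\rho_{t+1}\le\rho_t+O(v_t).$$

Since $V_+(\Delta_t)\le2\epsilon$ before $\sigma$, the first inequality gives $\Pr(\sigma>t)\le2\epsilon(1-\kappa)^t/V_+(\Delta_0)$. So $\sigma<\infty$ almost surely. The second inequality, (7) and Fatou's lemma give

$$\Pr(\rho_\sigma>1)\le\tfrac14+O(\epsilon)\le\tfrac12.$$

But with probability greater than $1/2$ neither chain ever leaves $\mathcal N_\epsilon$, and on that event $\rho_\sigma>1$. This contradiction proves (4). ∎

## Appendix D: Mini-batch SGD Convergence

In D.1–D.3 we use Assumption 1 and suppose that every $\lambda_{ij}=\mathbb E\log(1+d_j-d_i)$, $i\ne j$, is nonzero. In Theorem 1 they all equal $q\log(1-\eta^2)<0$.

### D.1 Linearization

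Fix $S\subseteq[m]$, and put $J=[m]\setminus S$ and $U=[n]\setminus[m]$. We apply Proposition 7 on the space of symmetric matrices, with $z=P-\Pi_S$ and $g(z)=F_D(\Pi_S+z)-\Pi_S$. Let $\mathbb V_0$ be the matrices supported on $U\times U$, and let $\mathcal C=\mathbb V_0\cap\mathcal P$.

At $P_*=\Pi_S+R$ with $R\in\mathcal C$, we have $M_*:=M_D(P_*)=I+2D\Pi_J$ and $M_*P_*=P_*$. So $P_*$ is fixed, and the derivative of $F_D$ there is

$$z\mapsto M_*zM_*-(zD+Dz)P_*-P_*(zD+Dz).$$

This is the identity on $\mathbb V_0$. For $i,i'\in S$ and $j,j'\in J$, it multiplies the remaining components on the right as follows.

| Component | Multiplier | Type |
|---|---|---|
| entry $z_{ii'}$ | $1-2(d_i+d_{i'})$ | stable |
| row $z_{iU}$ | $I-d_i(I+R)$ | stable |
| entry $z_{ij}$ | $1+d_j-d_i$ | stable if $\lambda_{ij}<0$, otherwise unstable |
| entry $z_{jj'}$ | $(1+2d_j)(1+2d_{j'})$ | unstable |
| row $z_{jU}$ | $I+d_j(2I-R)$ | unstable |

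Thus (A1) holds. The first multiplier has modulus at most one, and less than one when $d_i>0$. Where it vanishes, take $\xi=1/2$. The second has norm at most $1-d_i$, and the last has smallest singular value at least $1+\frac23d_j$. Each of $d_1,\dots,d_m$ is positive with positive probability, so (A2) holds with the listed types.

Also, $\|W_{t+1}-W_t\|^2=\|(M-I)P_t(M-I)\|$ with $M=M_{D_t}(P_t)$. The matrix on the right is a polynomial in $P_t$ that vanishes at every $P_*$, so its norm is $O(|z_t-z_t^0|)$. Since $\alpha\le1/2$ and $V$ is bounded along the trajectory,

$$\|W_{t+1}-W_t\|=O(V(z_t)).\tag{8}$$

### D.2 Proof of Theorem 1(a)

Almost surely, the conclusion of Proposition 7(i) holds for all $S$ at once. Take $\Omega$ from Proposition 5 and any $\Pi_S\in\Omega$, which exists by Proposition 6. For this $S$ we have $\liminf V(z_t)=0$.

Suppose the second alternative of Proposition 7(i) holds. The limit points have the form $y_\nu=(A_\nu-\Pi_S)\oplus R_\infty$, where $A_\nu\in\Omega$ and $A_\nu\to\Pi_S$. Their components $z_{jU}$ vanish. Every $A\in\Omega$ has rank $|S|$, so near $\Pi_S$ it satisfies

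$$A_{JJ}=A_{JS}A_{SS}^{-1}A_{SJ}.\tag{9}$$

The entries $z_{jj'}$ therefore contribute only $O(V(y_\nu)^2)$ to $V_+(y_\nu)$. Since $V_+(y_\nu)\ge V(y_\nu)/3$, there must be $i\in S$ and $j\in J$ with $\lambda_{ij}>0$, and a constant $c>0$, such that along a subsequence

$$A_\nu\in\Omega,\qquad A_\nu\to\Pi_S,\qquad|(A_\nu)_{ij}|\ge c\|A_\nu-\Pi_S\|>0.\tag{10}$$

This is impossible when all $\lambda_{ij}$ are negative. Hence $\sum_tV(z_t)<\infty$. By (8), $W_t$ converges, and $P_t\to\Pi_S\oplus R_\infty$. So SGD selects $S$. ∎

### D.3 Proof of Theorem 1(b)

If $m=n$, the rank of $P_t$ cannot increase, and Proposition 4(ii) keeps its nonzero eigenvalues away from zero. This gives $|S|=\operatorname{rank}W_0$. The statement for $k=1$ follows from Lemma A.2. For the generic statement we use the following fact, which holds at any step size.

**Lemma D.1.** *If $\mathcal Z\subseteq\mathbb R^{n\times k}$ is Lebesgue null, then for almost every $W_0$ no finite sequence of batches leads into $\mathcal Z$.*

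*Proof.* Each update $W\mapsto M_D(WW^\top)W$ is polynomial, and its derivative at $0$ is left multiplication by the invertible matrix $I+2D$. It is therefore a local diffeomorphism outside the zero set of a nonzero polynomial. So preimages of null sets are null. There are countably many finite sequences of batches. ∎

Call $S$ *bad* if, for some $j\in J$, the set $S_j=\{i\in S:\lambda_{ij}<0\}$ has fewer than $k$ elements. We claim that for bad $S$ the set

$$\mathcal Z_S=\{W:WW^\top-\Pi_S\in\mathcal G\}$$

is null, where $\mathcal G$ comes from Proposition 7(ii).

Fix all rows of $W$ other than $w_j$. Choose a unit vector $y\in\mathbb R^k$ orthogonal to the rows indexed by $S_j$. Moving $w_j$ in the direction $y$ changes only unstable components of $WW^\top$. By (4), all points of $\mathcal Z_S$ on such a line have the same $WW^\top$, and in particular the same $\|w_j\|$. There are at most two such points, so the claim follows from Fubini's theorem.

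If $S$ is selected, then almost surely $W_t\in\mathcal Z_S$ eventually. By Lemma D.1, for almost every $W_0$ no bad set is selected, almost surely. A set with $|S|\le k$ that is not bad either equals $[m]$, or has size $k$ and satisfies (2). In both cases $|S|=\min(k,m)$ and (2) holds. ∎

### D.4 Proof of Theorem 1(c)

Let $|S|=k$ and suppose (2) holds. Since $\operatorname{rank}P_t\le k$, we have $P_{S^cS^c}=P_{S^cS}P_{SS}^{-1}P_{SS^c}$ whenever $V$ is small, where $S^c=[n]\setminus S$. In that region $V_+=O(V_-^2)$. By (6), there is an $\epsilon>0$ such that

$$\mathbb E_tV_-(z_{t+1})\le(1-\kappa)V_-(z_t)\qquad\text{whenever }V(z_t)\le\epsilon.\tag{11}$$

We may also assume that $V(z_t)\le2V_-(z_t)$ whenever $V(z_t)\le K\epsilon$. For $t\ge T$, iterating (11) gives

$$\mathbb E\big[V_-(z_t)\,\mathbf 1\{V\le\epsilon\text{ at times }T,\dots,t\}\big]\le\epsilon(1-\kappa)^{t-T}.$$

By Markov's inequality and Borel–Cantelli, $V(z_t)$ decays geometrically, almost surely on the event that $S$ is selected. By (8), so does $\|W_t-W_\infty\|$.

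Now let the data be orthonormal, and fix such a trajectory. The rows of $W_\infty$ indexed by $S$ form an orthonormal basis of $\mathbb R^k$. In this basis, (1) becomes

$$w_j(t+1)=w_j(t)(\Lambda_t+E_t),\qquad\Lambda_t=\operatorname{diag}\big(1+d_j(t)-d_i(t)\big)_{i\in S},$$

where $\|E_t\|$ decays geometrically. Let $\Gamma_t=\Lambda_0\cdots\Lambda_{t-1}$ and $\lambda=q\log(1-\eta^2)$. By the strong law of large numbers, applied to all pairs $(i,j)$ at once, every diagonal entry of $\Gamma_t$ equals $e^{\lambda t+o(t)}$.

The vector $y_t=w_j(t)\Gamma_t^{-1}$ satisfies

$$y_{t+1}=y_t\big(I+\Gamma_tE_t\Gamma_{t+1}^{-1}\big),\qquad\sum_t\|\Gamma_tE_t\Gamma_{t+1}^{-1}\|<\infty.$$

By (5), $y_t$ never vanishes if $w_j(0)\ne0$. So $\log\|y_t\|$ has a finite limit, and $\|w_j(t)\|=e^{\lambda t+o(t)}$. ∎

## Appendix E: Unequal Lengths

Write $s(S)=\sum_{i\in S}s_i$.

**Lemma E.1 (Exchange).** *Under the hypotheses of Theorem 3, let $\Omega$ be admissible, and let $S$ maximize $s(S)$ subject to $\Pi_S\in\Omega$. If $i\in S$, $j\in J$ and $s_j>s_i$, then no sequence satisfies (10).*

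*Proof.* Suppose that $(A_\nu)$ does. We find $\Pi_{S'}\in\Omega$ with $s(S')>s(S)$.

**Case 1: $b>|S|$.** Choose a batch containing $S\cup\{j\}$, with matrix $D$. Here $b\ge2$, so $\|D\|<1/3$. Let $L(A)=\operatorname{tr}D(I-A)^2$. By (9), for $A=\Pi_S+z\in\Omega$ near $\Pi_S$,

$$L(A)-L(\Pi_S)=Q(z)+O(\|z\|^3),\qquad Q(z)=\sum_{l,l'\in S}d_lz_{ll'}^2+\sum_{l\in S,\,l'\in J}(d_l-d_{l'})z_{ll'}^2.$$

Pass to a subsequence along which $(A_\nu-\Pi_S)/\|A_\nu-\Pi_S\|$ converges to some $X$. Then $X_{ij}\ne0$. Let $\Lambda$ be the derivative of $F_D$ at $\Pi_S$. By the table, entries with a positive coefficient in $Q$ have multipliers of modulus at most one. The entry $(i,j)$ has a negative coefficient and a multiplier greater than one. So $Q(\Lambda^tX)<0$ for some $t$. For this $t$ and large $\nu$, we get $L(F_D^t(A_\nu))<L(\Pi_S)$.

Let $A$ minimize $L$ on $\Omega$, so that $L(A)<L(\Pi_S)$. The function $h(W)=\frac12L(WW^\top)$ has gradient $-(M-I)W$, where $M=M_D(WW^\top)$. On the convex set $\|W\|^2\le4/3$, Proposition 4(i) bounds its second derivative in a direction $\Delta$:

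$$\|D^{1/2}(\Delta W^\top+W\Delta^\top)\|_F^2-\operatorname{tr}\Delta^\top(M-I)\Delta\le\big(\tfrac{16}3+\tfrac23\big)\|D\|\,\|\Delta\|_F^2.$$

For $W=A^{1/2}$, both $W$ and $MW$ lie in this set. Hence

$$h(MW)\le h(W)-(1-3\|D\|)\,\|(M-I)W\|_F^2.$$

Since $F_D(A)\in\Omega$, minimality forces $(M-I)A=0$.

For eigenvectors $u,u'$ of $A$ with eigenvalues $p,p'$, this says $(2-p-p')\,p'\,\langle u,Du'\rangle=0$. Taking $u'=u$ and using $D\succeq0$ shows that $Du=0$ unless $p\in\{0,1\}$. Taking $p=0$ and $p'=1$ gives $\langle u,Du'\rangle=0$. It follows that $AD=DA$ and $DA^2=DA$.

So $A$ is block diagonal for the level sets of $l\mapsto d_l$, and its blocks with $d_l>0$ are projections. Proposition 6 gives $\Pi_{S'}\in\Omega$ with the same block ranks. Then

$$\eta\,s(S')\ge\operatorname{tr}D\Pi_{S'}=\operatorname{tr}DA=\operatorname{tr}D-L(A)>\operatorname{tr}D-L(\Pi_S)=\eta\,s(S).$$

**Case 2: $b\le|S|$.** Put $S'=(S\setminus\{i\})\cup\{j\}$. Let $G$ be the composition, in any order, of the maps $F_D$ over all batches contained in $S'$. By (9), matrices of rank $|S|$ near $\Pi_S$ are smoothly parametrized by the entries $z$ of $A-\Pi_S$ in the rows $S$. In this chart $G$ is smooth, fixes $0$, and has diagonal derivative there.

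The multiplier of $z_{ij}$ is $\gamma=\prod(1+d_j)>1$, where the product is over the chosen batches. For $l\in S\setminus\{i\}$, the multiplier of $z_{lj}$ is $\prod(1+d_j-d_l)\in(0,\gamma)$. All other multipliers have modulus at most one. Choose $1<\beta<\gamma'<\gamma$ with $\beta$ exceeding the modulus of every multiplier except that of $z_{ij}$.

Write $z=(z_{ij},z^\perp)$, and let $y$ be $z^\perp$ with the entry $z_{ii}$ removed. The set $\{y=0\}$ consists of matrices $\Pi_{S\setminus\{i\}}+ww^\top$ with $w$ supported on $\{i,j\}$, and $G$ preserves this form. By (10), the $A_\nu$ lie in a cone $|z^\perp|\le K_0|z_{ij}|$. On a sufficiently small ball around $0$, Taylor's theorem gives:

- $G$ maps points of the cone into the cone, and multiplies their $|z_{ij}|$ by at least $\gamma'$;
- $|y(Gz)|\le\beta|y(z)|$, because $y\circ G$ vanishes on $\{y=0\}$.

The $G$-orbit of $A_\nu$ therefore leaves the ball after a finite number $t_\nu$ of steps, and $t_\nu\to\infty$. The exit point lies in the cone and satisfies $|y|/|z_{ij}|\le K_0(\beta/\gamma')^{t_\nu}$. A subsequential limit of the exit points is a matrix $\Pi_{S\setminus\{i\}}+ww^\top\in\Omega$, with $w$ supported on $\{i,j\}$ and $w_j\ne0$.

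Now repeatedly apply one batch that contains $j$ but not $i$. The block $\{i,j\}$ evolves as a single neuron, and the other entries are fixed. Lemmas A.1 and A.2, applied to this block with $T=\{j\}$, give $w_iw_j\to0$ and $w_j\not\to0$. So $\Omega$ contains a diagonal matrix with support $S'$. By Proposition 6, $\Pi_{S'}\in\Omega$, and $s(S')>s(S)$. ∎

*Proof of Theorem 3.* In D.2, choose $S$ as in Lemma E.1. Since $\lambda_{ij}\le\mathbb E(d_j-d_i)=\eta\frac bm(s_j-s_i)$, any pair with $\lambda_{ij}>0$ has $s_j>s_i$. The lemma excludes (10), and (a) follows. Section D.3 then gives (b) and (2).

For the converse, stop the chain when $V>\epsilon$. By (11), the stopped process $V_-(z_t)$ is a nonnegative supermartingale, and $V_->\epsilon/2$ at the stopping time. So the chain stops with probability at most $2V_-(z_0)/\epsilon$, which tends to zero as $P_0\to\Pi_S$. If it never stops, then almost surely it selects $S$, by (11) and (8). ∎

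## Appendix F: Proof of Theorem 2

**(a)** Let $W_0$ have entries $(W_0)_{ii}=c\in(0,1)$ for $i\le\min(k,m)$ and zeros elsewhere. By (1), the zero entries stay zero. The $(1,1)$ entry is updated by $c\mapsto c(1+2\eta(1-c^2))$ when $1\in\mathcal B_t$, which almost surely happens infinitely often, and is otherwise unchanged.

The fixed points of this map are $0$ and $\pm1$, with derivatives $1+2\eta$ and $1-4\eta$. All are repelling, so an orbit converges only if it hits one of them exactly. Only countably many $c$ do so, and any other choice proves (a).

**(b)** Fix $S$ with $|S|=k$. If $S$ is selected, then $P_t\to\Pi_S$. The multipliers in D.1 are valid for every $\eta$, although their types may change. At $R=0$, the components $z_{jj'}$ and $z_{jU}$ remain unstable. Each $z_{ii}$ is now unstable too, since the mean logarithm of the modulus of its multiplier is $\frac bm\log(4\eta-1)>0$. For $z_{iU}$, $z_{ij}$ and $z_{ii'}$ with $i\ne i'$, the corresponding means are

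$$\tfrac bm\log|1-\eta|,\qquad q\log|1-\eta^2|,\qquad2q\log(2\eta-1)+q'\log(4\eta-1).$$

Each vanishes at exactly one $\eta>1/2$. Exclude these values. By continuity, (A1) and (A2) hold with $\mathcal C=\{R\in\mathbb V_0:0\preceq R\preceq\epsilon I\}$ for small $\epsilon$. Vanishing multipliers are bounded by a sufficiently small positive $\xi$.

By Proposition 7(ii), for any $\delta>0$, almost surely a trajectory selecting $S$ enters

$$\mathcal Z=\{W:WW^\top-\Pi_S\in\mathcal G,\ \|WW^\top-\Pi_S\|\le\delta\}.$$

Fix $i\in S$. Suppose two points of $\mathcal Z$ differ only by multiplying row $i$ by a factor $\theta>0$, $\theta\ne1$. The $(i,i)$ entries of their matrices $WW^\top$ differ by at least $|\theta-1|(1-\delta)$. All other entries differ by at most $|\theta-1|\delta$. For small $\delta$ this contradicts (4).

So with the other rows fixed, $\mathcal Z$ meets each ray in row $i$ at most once. By polar coordinates and Fubini's theorem, $\mathcal Z$ is null. Lemma D.1 and a union over the finitely many sets $S$ complete the proof. ∎
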